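# A Short Proof of the Vertex Theorem for Gas Network Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Martin and Möller, which says that their algorithm lists exactly the vertices of a non-convex polyhedron attached to a node of a gas network. Both inclusions follow from one equivalence, and no theorem of linear programming or polyhedral theory is used. For rational data and a fixed number of segments at the node, we then recover polynomial vertex enumeration and separation by standard means.

**Keywords:** Mixed Integer Programming, Gas Networks, Special Ordered Sets, Extreme Points

## 1 Introduction

The pressure loss in the pipes of a gas network and the fuel consumption of its compressors are nonlinear functions. When they are interpolated on grids, the admissible interpolation weights at a node form a finite union $P$ of polytopes. Martin and Möller [1, Theorem 5] proved that the vertices of $P$ can be found by solving small linear systems, and they used these vertices to generate cutting planes. The approach is developed further in [2].

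The proof in [1] has two parts. A supporting inequality, obtained from the special rows of the constraint matrix, shows that each computed point is a vertex. A perturbation lemma shows that no vertex is missed.

The shortest alternative known to us treats $P$ as a union of faces of its linear relaxation, as in facial disjunctive programming [3]. One first shows that the vertices of $P$ are those vertices of the relaxation which lie in $P$. One then applies the theorem identifying vertices with basic feasible solutions, whose usual proof again has two parts [4, Chapter 2]. A related description of the vertices by their supports is given in [5, Corollary 5.5].

Here these steps are replaced by one observation: for $\lambda\in P$,
$$\lambda\pm d\in\operatorname{conv}P\quad\Longleftrightarrow\quad Ad=0\ \text{ and }\ |d|\le\lambda ,$$
where $A$ is the constraint matrix. Perturbing a point by a vector that it dominates is a classical idea. It underlies the textbook proof, Lemma 6 of [1], and Douglas's characterisation of extremal measures [6]. Our contribution is to use it as an exact equivalence for $\operatorname{conv}P$ itself. This removes the supporting inequality, the passage through faces and the separate geometric argument for the converse. Our comparison is with the 2003 text of [1] and with the textbook route; we have not examined the proofs in the 2005 version of [1] or in [2].

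## 2 The Polyhedron

We recall the model of [1]. Several segments, such as pipes or compressors, meet at a node. The state of each segment is a convex combination of grid points from a single cell of its grid, for instance a triangle. This restriction generalises the special ordered sets of Beale and Tomlin [7]. The segments are coupled by their common pressure at the node and by conservation of flow.

### Notation

Let $I$ and $O$ be the disjoint sets of ingoing and outgoing segments, and let $k=|I|+|O|$. Segment $i$ has a finite nonempty set $N^i$ of grid points. It is the union of *cells* $N^i_1,\dots,N^i_{n_i}$, each with at least two elements. Let $N$ be the disjoint union of the $N^i$.

A set $S\subseteq N$ satisfies the *set condition* if, for every $i$, the set $S\cap N^i$ is contained in a cell of segment $i$. This condition passes from a set to all its subsets.

For $x\in\mathbb R^N$ we put $\operatorname{supp}x=\{j\mid x_j\ne0\}$. We write $x_S$ for the restriction of $x$ to $S$, and $x^i$ for $x_{N^i}$. The *zero-extension* of a vector in $\mathbb R^S$ is obtained by filling the coordinates in $N\setminus S$ with zeros. The matrix $A_S$ consists of the columns of $A$ indexed by $S$, and $\operatorname{rg}(A)$ is the rank of $A$. Inequalities and absolute values of vectors are taken componentwise. A statement about $\lambda\pm d$ refers to both points.

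## 3 The Problem

Given pressure and flow vectors $p^i,q^i\in\mathbb R_+^{N^i}$, let $A\lambda=b$ be the system
$$
\begin{aligned}
\textstyle\sum_{j\in N^i}\lambda_j&=1 &&(i\in I\cup O),\\
(p^i)^T\lambda^i-(p^o)^T\lambda^o&=0 &&(i\in I,\ o\in O),\\
\textstyle\sum_{i\in I}(q^i)^T\lambda^i-\sum_{o\in O}(q^o)^T\lambda^o&=0 .
\end{aligned}
$$
The last row, the flow equation, may be omitted. We study
$$P=\{\lambda\in\mathbb R^N\mid A\lambda=b,\ \lambda\ge0,\ \operatorname{supp}\lambda\text{ satisfies the set condition}\}.$$

A *vertex* of $P$ is an extreme point of $\operatorname{conv}P$, that is, a point $\lambda$ for which $\lambda\pm d\in\operatorname{conv}P$ holds exactly when $d=0$. Every vertex lies in $P$, since a point of $\operatorname{conv}P\setminus P$ is a proper convex combination of other points.

### 3.1 The vertices of the polyhedron

The algorithm of Martin and Möller tries every small set of grid points that satisfies the set condition.

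**Definition 1** *A set $S\subseteq N$ is feasible if it satisfies the set condition and $|S|\le\operatorname{rg}(A)$.*

**Algorithm 2** (Martin and Möller [1])

1. *Start with $L=\emptyset$.*
2. *For each feasible $S$, test whether $A_Sx=b$ has exactly one solution $x\in\mathbb R^S$. If it does, and $x\ge0$, put the zero-extension of $x$ into $L$.*

**Remark 3** In [1] the set $S$ must also meet every $N^i$. This does not affect $L$, because otherwise the system contains the equation $0=1$.

**Theorem 4** (Martin and Möller [1, Theorem 5]) *The set $L$ computed by Algorithm 2 is exactly the set of vertices of $P$.*

The proof rests on the following equivalence.

**Lemma 5** *Let $\lambda\in P$ and $d\in\mathbb R^N$. Then $\lambda\pm d\in\operatorname{conv}P$ if and only if $Ad=0$ and $|d|\le\lambda$.*

**Proof 6** The two conditions say precisely that $\lambda\pm d$ satisfy $Ax=b$, $x\ge0$, as all points of $\operatorname{conv}P$ do. They also force $d$ to vanish wherever $\lambda$ does, so that $\lambda\pm d$ inherit the set condition from $\lambda$ and lie in $P$. ∎

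**Proof 7** (of Theorem 4) The vertices and the points of $L$ all lie in $P$. For $\lambda\in P$ with support $T$ we have
$$
\begin{aligned}
\lambda\text{ is a vertex}
&\iff \text{no } d\ne0 \text{ satisfies } Ad=0,\ |d|\le\lambda\\
&\iff \text{the columns of } A_T \text{ are linearly independent}\\
&\iff \lambda\in L .
\end{aligned}
$$
The first equivalence is Lemma 5. The second holds because the multiples of the vectors $d$ with $|d|\le\lambda$ are exactly the vectors supported in $T$.

The third restates the algorithm. If the columns of $A_T$ are independent, then $T$ is feasible and $\lambda_T$ is the only solution of $A_Tx=b$. Conversely, a set $S$ that produces $\lambda$ contains $T$, and the columns of $A_S$ are independent by uniqueness of the solution. ∎

This completes the proof. The rest of the paper contains comments and consequences.

**Remark 8** Proofs 6 and 7 use only that the set condition passes to subsets. They therefore apply to every real system $A\lambda=b$ and every condition on supports with this property.

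**Remark 9** The proof in [1] uses two other descriptions of a vertex $\lambda\in P$. Both agree with ours.

- *The point $\lambda$ is not the midpoint of two distinct points of $P$.* This is equivalent to our definition because, by Proof 6, $\lambda\pm d\in\operatorname{conv}P$ implies $\lambda\pm d\in P$.
- *Some inequality valid for $P$ is tight at $\lambda$ and at no other point of $P$.* Such a point is clearly not a midpoint. Conversely, for a vertex with support $T$, the inequality $\sum_{j\notin T}x_j\ge0$ has this property, since the columns of $A_T$ are independent. This is a rewriting of the inequality used in [1].

**Example 10** Take one ingoing segment with grid points $1,2,3$, pressures $10,20,30$ and cells $\{1,2\},\{2,3\}$. Take one outgoing segment with the single cell $\{4,5\}$ and pressures $15,25$. Omit the flow equation. Algorithm 2 returns
$$u=(\tfrac12,\tfrac12,0,1,0),\qquad v=(0,1,0,\tfrac12,\tfrac12),\qquad w=(0,\tfrac12,\tfrac12,0,1),$$
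and $P$ is the union of the line segments $[u,v]$ and $[v,w]$.

The example shows why Lemma 5 assumes $\lambda\in P$. For $\mu=\frac12(u+w)\in\operatorname{conv}P\setminus P$, the vector $d=(\frac14,-\frac12,\frac14,0,0)$ satisfies $Ad=0$ and $|d|\le\mu$. Yet $\mu+d$ violates $x_2\ge\frac12$, which is valid for $P$. Thus $\operatorname{conv}P$ is strictly smaller than the linear relaxation. The lemma says that symmetric perturbations of a point of $P$ cannot detect this difference.

### 3.2 Cuts and the separation algorithm

For completeness we derive the algorithmic consequences obtained in [1]. Three standard facts are used, in this subsection only.

- The convex hull of a compact subset of $\mathbb R^n$ is compact and is the convex hull of its extreme points [8, Sections 17 and 18].
- A point outside a compact convex set can be strictly separated from it by a hyperplane [8, Section 11].
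- Ranks of rational matrices can be computed in polynomial time. Rational systems of linear equations and inequalities can be solved, or shown to be infeasible, in polynomial time [9, Chapters 3 and 13].

**Corollary 11**

(a) *If every segment has at most $l$ cells, each with at most $s$ points, then $P$ has at most $2^{sk}l^k$ vertices.*

(b) *Suppose that $k$ is fixed, the data are rational and the cells are listed explicitly. Then Algorithm 2 runs in polynomial time. Moreover, given a rational point $\bar\lambda$, one can in polynomial time either establish $\bar\lambda\in\operatorname{conv}P$ or find an inequality that is valid for $P$ and violated by $\bar\lambda$.*

**Proof 12** (a) Every feasible set is obtained by choosing, for each segment, a cell and a subset of that cell. Each feasible set contributes at most one point to $L$.

(b) The pressure rows are differences of $k$ linear forms, so their rank is at most $k-1$. Hence $\operatorname{rg}(A)\le k+(k-1)+1=2k$. The algorithm therefore has to inspect at most $(|N|+1)^{2k}$ sets, each in polynomial time.

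The set $P$ is a finite union of closed subsets of $[0,1]^N$, so it is compact. By Theorem 4 we get $\operatorname{conv}P=\operatorname{conv}L$. By strict separation and scaling, $\bar\lambda\notin\operatorname{conv}P$ holds exactly when the system
$$a^Tv\le\alpha\quad(v\in L),\qquad a^T\bar\lambda\ge\alpha+1$$
has a solution $(a,\alpha)$. This system has polynomial size, and any solution gives the required cut $a^Tx\le\alpha$. ∎

Polynomial enumeration does need a restriction on $k$. If all $p^i$ and $q^i$ vanish, every choice of one grid point per segment gives a vertex, so there are at least $2^k$ vertices.

## 4 Conclusions

A vertex is detected by symmetric perturbations, and a symmetric perturbation that preserves nonnegativity cannot enlarge the support. It therefore preserves the set condition automatically. This gives both halves of the theorem of Martin and Möller at once, without using the special form of the gas network equations.
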